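# Specialised Demonstrators Halve the Value of a Trajectory: The Exact Heterogeneity Floor in Offline LQR

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline control data are often pooled from many similar systems, with no record of which system produced which sample. Existing guarantees for learning one controller from such data end in an error floor that grows with the heterogeneity. We ask how much of this floor is forced by the data, and how fast it falls when samples are kept together in segments of $T$ consecutive transitions. For linear quadratic regulators with heterogeneity of diameter $\epsilon$, we prove that the worst-case minimax excess cost from $N$ segments has order
$$\epsilon^{2\lceil T/2\rceil+2}+1/N$$
when each system has its own demonstrator. For fully actuated systems with one shared demonstrator, it has order $\epsilon^{2T+2}+1/N$. An explicit moment correction attains both rates. The lower bounds use mirror-image families that generate identical data but call for different controllers. For single transitions, the floor has order $\epsilon^4$ even if every demonstrator is exactly optimal. The floor disappears once $T$ exceeds twice the state–action dimension.

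## 1 Introduction

Domain randomisation trains one policy to perform well on average over a distribution of systems (Tobin et al., 2017). In its offline form, the learner sees this distribution only through logged data. HeFLO (Anonymous, 2027) studies the problem for heterogeneous linear quadratic regulators (LQR). Each configuration is operated by its own demonstrator, the transitions are pooled without labels, and an actor and a critic are trained on averages over the pool.

The guarantee for HeFLO has an error floor, whose heterogeneity term is of fourth order in the diameter of the family. The guarantee also assumes that a pooled critic recovers the configuration-averaged action-value function, which the paper lists as unproved. This raises a question about the dataset itself. *How well can any method do from pooled transitions, and what is gained by keeping $T$ consecutive transitions together?*

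### 1.1 Technical challenges and contributions

A planar example shows the obstruction. Let $A=I+\epsilon V$, where $V$ is a uniformly random rotation in one family and a uniformly random reflection in another. For each $x$, the vector $Vx$ has the same law in both families. However, $\mathbb E V^2$ is $0$ in the first family and $I$ in the second. A logged transition applies $V$ once, whereas a deployed controller meets the same $V$ repeatedly.

One might expect $T$ transitions to reveal all moments of the parameters up to order $T$. This can fail, because each state is both the output of one transition and the input of the next. Our contributions are the following.

1. **The exact floor.** With specialised demonstrators, segments determine moments up to order $\lceil T/2\rceil$, modulo higher-order terms. With a shared demonstrator and full actuation, the order is $T$. Both orders give matching upper and lower bounds on the excess cost (Theorem 1).
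2. **A method that attains it.** One linear solve corrects the objective of a fitted nominal model. The method needs neither labels nor the value of $\epsilon$.
3. **Optimal experts do not remove the floor.** A floor remains for every $T$ in sufficiently large dimension, and its order at $T=1$ is exactly $\epsilon^4$ (Theorem 2).
4. **The extent of the obstruction.** Polylogarithmically many configurations suffice for the lower bounds. Segments of length linear in the dimension identify the whole family (Propositions 2 and 3).

### 1.2 Related work

**Domain randomisation for LQR.** Fujinami et al. (2025) prove global convergence of policy gradient under small heterogeneity. They bound the excess cost by $O(M^{-1/2})$ given $M$ exactly known sampled models. HeFLO replaces the models by unlabelled transitions and gives an upper bound conditional on critic accuracy. We know of no earlier matching bounds for this data model.

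**Random-coefficient models.** Masten (2018, Theorem 4) shows that the joint law of the coefficients is not identified in a system of regressions with common regressors. This is the qualitative phenomenon behind our case $T=1$. Botosaru & Powell (2026) characterise the identification of moments through polynomials that vanish on the regressor support. Our Proposition 1 uses a criterion of the same kind, but for regressors generated by the random system itself. For scalar dynamic panels, Lee (2025) obtains partial identification, and Tang & Yu (2026) obtain point identification using exogenous covariates. Removing bias with higher derivatives of a likelihood is also an established idea (Bhattacharyya, 1946; Bonhomme et al., 2024). What we add is the exact order to which this is possible in closed loop, and a proof that the first missing moment changes the optimal controller.

**Mixtures and confounding.** Chen & Poor (2022) and Bakshi et al. (2023) learn finite mixtures of linear systems under separation or non-degeneracy conditions. Our families may be continuous, and their members are close together. Kausik et al. (2022) show that policy evaluation in tabular MDPs with a persistent confounder can require trajectories on the scale of the mixing time. Our hard instances mix rapidly, and their difficulty comes from the dimension.

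## 2 Background

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\dagger$ for the pseudoinverse. A matrix is *stable* if its spectral radius is below one. Positive constants $c,C$ may change from line to line and never depend on $\epsilon$ or $N$.

A configuration $\theta=(A,B,W,K_b)$ specifies a plant and its demonstrator:
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t=-K_bx_t+\eta_t. \tag{2.1}$$
Here $x_t\in\mathbb R^{n_x}$ and $u_t\in\mathbb R^{n_u}$. The noises $w_t\sim\mathcal N(0,W)$ and $\eta_t\sim\mathcal N(0,\Sigma_\eta)$ are all independent. We require that $W\succ0$ and that $A-BK_b$ is stable. The covariance $\Sigma_\eta\succ0$ and the cost matrices $R_x,R_u\succ0$ are fixed and known.

As in HeFLO, the learner deploys $u\sim\mathcal N(-Kx,\Sigma_\eta)$. With $F=A-BK$ and $\Sigma_h=W+B\Sigma_\eta B^\top$, the average cost is
$$J_\theta(K)=\operatorname{Tr}[(R_x+K^\top R_uK)\Sigma^K_\theta]+\operatorname{Tr}(R_u\Sigma_\eta),\qquad \Sigma^K_\theta=F\Sigma^K_\theta F^\top+\Sigma_h.$$
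We set $J_\theta(K)=\infty$ if $F$ is not stable.

We use the following standard facts (see Fazel et al., 2018, and Anonymous, 2027, Lemma 1). The cost is real-analytic in $(\theta,K)$ wherever it is finite. It equals $\operatorname{Tr}(P\Sigma_h)+\operatorname{Tr}(R_u\Sigma_\eta)$, where $P=R_x+K^\top R_uK+F^\top PF$. Its minimiser $K^\star_\theta$ is smooth in $\theta$, and is the unique stabilising gain satisfying
$$R_uK=B^\top PF. \tag{2.2}$$
With $P$ evaluated at $K_\theta^\star$, every stabilising $K$ satisfies
$$J_\theta(K)-J_\theta(K^\star_\theta)=\operatorname{Tr}\big[\Sigma_\theta^K(K-K_\theta^\star)^\top(R_u+B^\top PB)(K-K^\star_\theta)\big]. \tag{2.3}$$

## 3 Offline Policy Learning from Pooled Segments

### 3.1 Heterogeneous families and their data

A family is a probability law $\rho$ on configurations. Its deployment cost and excess cost are
$$J_\rho(K)=\mathbb E_{\theta\sim\rho}J_\theta(K),\qquad \mathcal E_\rho(K)=J_\rho(K)-\inf_{K'}J_\rho(K').$$
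A *segment* is $y=(x_0,u_0,\dots,x_{T-1},u_{T-1},x_T)$, taken from the stationary process (2.1). Write $p_\theta$ for its Gaussian density. The learner observes $N$ independent segments with density $p_\rho=\mathbb E_\rho\, p_\theta$. Pooled transitions are the case $T=1$.

We consider two settings. Each has an open parameter set $\mathcal S$ and an integer $q$.

| Setting | Parameter set $\mathcal S$ | $q$ |
|---|---|---|
| Specialised | all configurations $(A,B,W,K_b)$ | $\lceil T/2\rceil+1$ |
| Shared | $(A,B,W)$ with $\operatorname{rank}B=n_x$, stabilised by a fixed known $K_b$ | $T+1$ |

### 3.2 Objective and moment correction

Let $\Phi(y)$ list all monomials in $y$ of degree at most $2(q-1)$, including the constant. Put $\mu(\theta)=\mathbb E_\theta\Phi(y)$. Let $M(\theta)$ be the matrix with columns $\partial^\alpha\mu(\theta)/\alpha!$, for multi-indices $|\alpha|<q$. These quantities are computable from Gaussian moment formulas.

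The algorithm takes a compact set $\mathcal C\subset\mathcal S$ and the radius $r_0$ of Lemma 1, which does not depend on $\rho$.

**Algorithm 1: moment-corrected offline LQR**

1. Compute the average $\bar\Phi$ of $\Phi$ over the segments.
2. Fit a nominal configuration $\hat\theta\in\arg\min_{\theta\in\mathcal C}|\mu(\theta)-\bar\Phi|$.
3. Estimate the moments of $\theta-\hat\theta$ by $\hat s=M(\hat\theta)^\dagger\bar\Phi$.
4. Return a minimiser $\hat K$, over $|K-K^\star_{\hat\theta}|\le r_0$, of
$$\hat J(K)=\sum_{|\alpha|<q}\frac{\hat s_\alpha}{\alpha!}\,\partial_\theta^\alpha J_\theta(K)\Big|_{\theta=\hat\theta}.$$

## 4 Theoretical Results

### 4.1 Assumptions

**Assumption 1 (Bounded heterogeneity).** *The support of $\rho$ lies in a known compact set $\mathcal C\subset\mathcal S$ and has diameter at most $\epsilon$.*

The location of the support within $\mathcal C$ is unknown. Constants may depend on $T$, $\mathcal C$, the dimensions, $R_x$, $R_u$ and $\Sigma_\eta$.

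### 4.2 The moments that a segment determines

**Proposition 1.** *In both settings, $M(\theta)$ has full column rank at every $\theta\in\mathcal S$.*

The proof, in Appendix A.2, extracts one factor of a moment from each usable transition. In the specialised setting it uses only transitions that share no state, and there are $\lceil T/2\rceil$ of these. In the shared setting, the exploration noise separates adjacent transitions, so all $T$ can be used.

### 4.3 Main result

**Theorem 1 (The exact floor).** *Fix $T\ge1$ and either setting.*

*(i) Upper bound. Under Assumption 1, there are $c,C>0$ with the following property. If $\epsilon\le c$, $\beta\in(0,1)$ and $\beta N\ge C$, then with probability at least $1-\beta$ the output of Algorithm 1 stabilises every configuration in the support of $\rho$, and*
$$\mathcal E_\rho(\hat K)\le C\Big(\epsilon^{2q}+\frac1{\beta N}\Big).$$

*(ii) Lower bound. Let $n_x=n_u=2q$ in the specialised setting, and $n_x=n_u=q$ in the shared setting. There are $R_x,R_u,\Sigma_\eta$, a compact set $\mathcal C$ of fully actuated configurations, and $c>0$ with the following property. For all $\epsilon\le c$, all $N\ge1$ and every learner, some $\rho$ satisfying Assumption 1 has*
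$$\mathbb P\big\{\mathcal E_\rho(\hat K)\ge c(\epsilon^{2q}+1/N)\big\}\ge\tfrac14.$$
*The bound $c\,\epsilon^{2q}$ holds even if the learner is given $p_\rho$ exactly.*

The first few floors are as follows.

| $T$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Specialised | $\epsilon^4$ | $\epsilon^4$ | $\epsilon^6$ | $\epsilon^6$ | $\epsilon^8$ |
| Shared | $\epsilon^4$ | $\epsilon^6$ | $\epsilon^8$ | $\epsilon^{10}$ | $\epsilon^{12}$ |

**Remark 1 (Why the order is halved).** Both lower bounds have $B=I$, so the difference between the rows is due to the demonstrators. In the shared construction, the first hidden moment is a determinant. In the specialised construction, the demonstrator makes the actions uninformative given the states, and the first hidden moment is a Pfaffian. A Pfaffian has half the degree of a determinant of the same size.

**Remark 2 (Pooled critics).** For $T=1$, the two families in the shared construction have the same transition law. Their aggregated critic blocks $R_u+\mathbb E[B^\top PB]$ nevertheless differ by order $\epsilon^2$ at gains in any fixed ball around $K_b$. This follows from (A.5), because $J_\theta=2\operatorname{Tr}P+\operatorname{Tr}R_u$ in that construction. Hence no critic that is a function of the pooled transition law can satisfy the population version of HeFLO's Assumption 1 with error $o(\epsilon^2)$ on both families.

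Theorem 1 allows suboptimal demonstrators. Optimal ones might reveal more, since their gains encode long-run properties of their plants.

**Theorem 2 (Optimal experts).** *Let $T\ge1$, $n_u=T+1$, $n_x=2n_u$, and let $R_x,R_u,\Sigma_\eta$ be identity matrices. For all small $\epsilon$, there are two families $\rho_\pm$ satisfying Assumption 1 for a fixed $\mathcal C$, such that $K_b=K^\star_\theta$ for every configuration, $p_{\rho_+}=p_{\rho_-}$, and*
$$\max_\pm\mathcal E_{\rho_\pm}(K)\ge c\,\epsilon^{2T+2}\qquad\text{for every }K.$$

Together with Theorem 1(i), this shows that the worst-case floor for pooled transitions from optimal experts has order exactly $\epsilon^4$.

The hard families are continuous, but the lower bounds do not depend on this.

**Proposition 2 (Few configurations suffice).** *Given $N$ segments, the lower bounds of Theorems 1(ii) and 2 hold for every learner, with probability at least $1/4$, on families with at most $C\log^C(N+1)$ configurations.*

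The dimension in the lower bounds, on the other hand, must grow linearly with $T$.

**Proposition 3 (Identification).** *If $T\ge2(n_x+n_u)+1$, then $p_\rho$ determines every compactly supported $\rho$, and hence $J_\rho$. The heterogeneity need not be small.*

### 4.4 Limitations

(i) *Worst case:* particular families can be easier, and we do not track the dependence of the constants on $T$ or the dimension. (ii) *Data access:* the lower bounds concern independent segments or their pooled law. A learner that can reassemble stored transitions into longer trajectories has a larger $T$. (iii) *Optimal experts:* for $T\ge2$, we place the exponent between $2\lceil T/2\rceil+2$ and $2T+2$ but do not determine it. (iv) *Model class:* the correction uses the linear Gaussian model, and the comparator is the best static gain.

## 5 Conclusion

Part of the heterogeneity floor in offline LQR is a property of the data. Pooled transitions force a worst-case excess cost of order $\epsilon^4$, even when they come from optimal experts. Keeping transitions together lowers the floor by a factor $\epsilon^2$ per step with a shared demonstrator and full actuation, and by the same factor per two steps with specialised demonstrators. The exact exponent for longer segments from optimal experts remains open.

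## References

Anonymous. HeFLO: Flow-regularized offline policy learning under system heterogeneity and its convergence analysis. Under review at ICLR, 2027.

A. Bakshi, A. Liu, A. Moitra, and M. Yau. Tensor decompositions meet control theory: Learning general mixtures of linear dynamical systems. arXiv:2307.06538, 2023.

A. Bhattacharyya. On some analogues of the amount of information and their use in statistical estimation. *Sankhyā*, 8, 1946.

S. Bonhomme, K. Jochmans, and M. Weidner. A Neyman-orthogonalization approach to the incidental parameter problem. Preprint, 2024.

I. Botosaru and J. L. Powell. Moments of random coefficients in short panels. arXiv:2608.31085, 2026.

Y. Chen and H. V. Poor. Learning mixtures of linear dynamical systems. arXiv:2201.11211, 2022.

M. Fazel, R. Ge, S. Kakade, and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.

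T. Fujinami, B. D. Lee, N. Matni, and G. J. Pappas. Policy gradient for LQR with domain randomization. arXiv:2503.24371, 2025.

C. Kausik, Y. Lu, K. Tan, M. Makar, Y. Wang, and A. Tewari. Offline policy evaluation and optimization under confounding. arXiv:2211.16583, 2022.

W. Lee. Identification and estimation of dynamic random coefficient models. arXiv:2505.01600, 2025.

M. A. Masten. Random coefficients on endogenous variables in simultaneous equations models. *Review of Economic Studies*, 85(2), 2018.

X. Tang and P. Yu. Estimation of random-coefficient dynamic panel data models with a fixed T. arXiv:2608.23988, 2026.

J. Tobin, R. Fong, A. Ray, J. Schneider, W. Zaremba, and P. Abbeel. Domain randomization for transferring deep neural networks from simulation to the real world. *IROS*, 2017.

H. Weyl. *The Classical Groups*. Princeton University Press, 1939.

## A Proof of Theoretical Results

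### A.1 Local geometry of the cost

**Lemma 1.** *Given a compact $\mathcal C\subset\mathcal S$, there is $\lambda>0$ such that, for every sufficiently small $r_0>0$, some $r_1\in(0,r_0]$ has the following properties. Let $\theta_0\in\mathcal C$ and $\mathcal B=\{K:|K-K^\star_{\theta_0}|\le r_0\}$.*

*(a) If $|\theta-\theta_0|\le r_0$ and $K\in\mathcal B$, then $\theta\in\mathcal S$, the gain $K$ stabilises $\theta$, and $\nabla_K^2J_\theta(K)\succeq\lambda I$. The derivatives of $J$ and $\mu$ of any fixed order are uniformly bounded there.*

*(b) If $\rho$ is supported within distance $r_1$ of $\theta_0$, then $J_\rho$ has a unique minimiser $K_\rho$, which is interior to $\mathcal B$. Moreover,*
$$\tfrac\lambda2|K-K_\rho|^2\le\mathcal E_\rho(K)\le C|K-K_\rho|^2\ \text{ on }\mathcal B,\qquad \mathcal E_\rho(K)\ge\lambda r_0^2/8\ \text{ off }\mathcal B.$$

*Proof.* On a compact neighbourhood of $\mathcal C$, identity (2.3) and $\Sigma_\theta^K\succeq W$ give
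$$J_\theta(K)-J_\theta(K^\star_\theta)\ge\lambda|K-K_\theta^\star|^2\qquad\text{for all }K.$$
The Hessian at $K_\theta^\star$ is therefore at least $2\lambda I$. Part (a) follows by continuity and compactness.

Choose $r_1$ so that $|\theta-\theta_0|\le r_1$ implies both $|K^\star_\theta-K^\star_{\theta_0}|\le r_0/2$ and $J_\theta(K_{\theta_0}^\star)-J_\theta(K_\theta^\star)\le\lambda r_0^2/8$. Every $K$ outside the interior of $\mathcal B$ then satisfies $J_\theta(K)\ge J_\theta(K^\star_{\theta_0})+\lambda r_0^2/8$. Averaging over $\rho$ and using (a) proves (b). ∎

### A.2 Proof of Proposition 1

*Step 1: reduction to a polynomial identity.* Write $p_\theta(y)=\gamma(\theta)e^{-\Lambda_\theta(y)/2}$. With $\Omega=W^{-1}$ and $|z|_Q^2=z^\top Qz$,
$$\Lambda_\theta(y)=x_0^\top(\Sigma_\theta^{K_b})^{-1}x_0+\sum_{t=0}^{T-1}\Big(|u_t+K_bx_t|^2_{\Sigma_\eta^{-1}}+|x_{t+1}-Ax_t-Bu_t|_\Omega^2\Big). \tag{A.1}$$

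Fix $\theta$, and suppose that $\sum_{|\alpha|<q}c_\alpha\partial^\alpha\mu(\theta)=0$ with the $c_\alpha$ not all zero. We have $\sum c_\alpha\partial^\alpha p_\theta=\pi p_\theta$ for a polynomial $\pi(y)$ of degree at most $2(q-1)$. The supposition says that $\mathbb E_\theta[\pi\Phi]=0$. Hence $\mathbb E_\theta\pi^2=0$, and so $\pi\equiv0$.

Let $j$ be the largest order with a nonzero $c_\alpha$. Then $1\le j\le q-1$. The coefficients of order $j$ define a nonzero symmetric $j$-linear form $\mathsf C$ on parameter covectors. The vanishing of the degree-$2j$ part of $\pi$ gives
$$\mathsf C\big(d\Lambda(y),\dots,d\Lambda(y)\big)=0\qquad\text{for all }y, \tag{A.2}$$
where $d$ is the differential in $\theta$.

In any linear coordinates for $y$, expand $d\Lambda(y)=\sum_m\ell_m\,m(y)$ over quadratic monomials $m$. Call $m$ *active* if $\ell_m\ne0$. Suppose that $m_1,\dots,m_j$ are distinct, and that their product has no other factorisation into active monomials, up to order. Comparing coefficients in (A.2) then gives
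$$\mathsf C(\ell_{m_1},\dots,\ell_{m_j})=0. \tag{A.3}$$
We exhibit enough such products to force $\mathsf C=0$, which is a contradiction. Below, a monomial "of type $x_{t+1}x_t$" is a coordinate of $x_{t+1}$ times a coordinate of $x_t$, and likewise for other types.

*Step 2: the specialised setting.* Let $K_b^0$ be the gain at the fixed point $\theta$. Replace $u_t$ by $u_t+K_b^0x_t$, and replace the parameters $(A,K_b)$ by $(A-BK_b^0,\,K_b-K_b^0)$. We may thus assume that $K_b=0$ and $A$ is stable at this point.

Use the transitions $t=0,2,\dots,2j-2$, which exist because $j\le\lceil T/2\rceil$. For each one, choose a monomial of one of the types
$$x_{t+1}x_t,\qquad x_{t+1}u_t,\qquad u_tx_t,\qquad x_{t+1}x_{t+1}.$$

The product of the chosen monomials has no other active factorisation. Indeed, a factor joining two different triples $(x_t,u_t,x_{t+1})$ must have type $x_{t+1}x_{t+2}$. The total degree in the triples up to $t$ is even, so the number of such factors at this cut is even. That number is also at most the degree in $x_{t+2}$, which is at most one. It is therefore zero, and each triple contributes exactly its chosen monomial.

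For each $t$, the covectors of these four types span the cotangent space. To see this, note that by (A.1) they are, up to nonzero constants, the differentials of the entries of
$$\Omega A,\qquad\Omega B,\qquad\Sigma_\eta^{-1}K_b+B^\top\Omega A,\qquad\Omega+A^\top\Omega A+K_b^\top\Sigma_\eta^{-1}K_b.$$
If $t+1=T$, the last matrix is replaced by $\Omega$.

Take a tangent vector annihilated by all these differentials. The first gives $\Omega\dot A=-\dot\Omega A$. The last then gives $\dot\Omega-A^\top\dot\Omega A=0$, or directly $\dot\Omega=0$. Since $A$ is stable, $\dot\Omega=0$ in either case. It follows that $\dot A$, $\dot B$ and $\dot K_b$ vanish. So the covectors span, and (A.3) with multilinearity gives $\mathsf C=0$.

*Step 3: the shared setting.* Freeze $A$ and $B$ at the fixed point, and let the columns of $B_\perp$ form a basis of $\ker B$. Since $B$ has full row rank, the substitution
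$$u_t=B^\dagger(x_{t+1}-Ax_t-w_t)+B_\perp v_t$$
makes the variables $x_t,w_t,v_t$ a linear coordinate system for $y$. The derivative of (A.1) along a tangent vector is a quadratic form in $x_0$ plus
$$\sum_{t=0}^{T-1}w_t^\top(\Gamma_1x_t+\Gamma_2w_t+\Gamma_3v_t+\Gamma_4x_{t+1}),$$
where
$$\Gamma_4=-2\Omega\dot BB^\dagger,\quad \Gamma_3=-2\Omega\dot BB_\perp,\quad\Gamma_1=-2\Omega\dot A-\Gamma_4A,\quad\Gamma_2=\dot\Omega-\tfrac12(\Gamma_4+\Gamma_4^\top).$$
These matrices determine $\dot B$, then $\dot A$ and $\dot\Omega$. Their entries therefore span the cotangent space.

Take any $j\le T$ of these entries, with repetitions allowed. By the symmetry of $\mathsf C$, we may sort them in the order $\Gamma_1,\Gamma_2,\Gamma_3,\Gamma_4$. Assign them to $t=0,\dots,j-1$ and multiply the corresponding monomials.

Suppose $a$ entries come from $\Gamma_1$ and $b$ from $\Gamma_4$. The states in the product are $x_0,\dots,x_{a-1}$ and $x_{j-b+1},\dots,x_j$, each with degree one. In any active factorisation, the first group must pair as $x_0w_0$, then $x_1w_1$, and so on. Since $w_j$ is absent, the second group must pair as $x_jw_{j-1}$, then $x_{j-1}w_{j-2}$, and so on. The remaining factors, of types $w_tw_t$ and $w_tv_t$, are then forced. Thus (A.3) applies, and $\mathsf C=0$. ∎

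### A.3 Proof of Theorem 1(i)

*Step 1: the nominal fit.* Put $\xi=|\bar\Phi-\mathbb E_\rho\mu|$. Gaussian moments are bounded on $\mathcal C$, so Chebyshev's inequality gives $\xi^2\le C/(\beta N)$ with probability at least $1-\beta$. We work on this event.

Regressing $u_0$ on $x_0$, and $x_1$ on $(x_0,u_0)$, recovers $\theta$ smoothly from its second moments. Hence $|\theta-\theta'|\le C|\mu(\theta)-\mu(\theta')|$ on $\mathcal C$. For $\theta$ in the support of $\rho$,
$$|\mu(\hat\theta)-\mu(\theta)|\le2|\bar\Phi-\mu(\theta)|\le C\epsilon+2\xi.$$
The support therefore lies within distance $r=C(\epsilon+\xi)$ of $\hat\theta$. Under the hypotheses, $r\le\min(r_1,1)$, so Lemma 1 applies with $\theta_0=\hat\theta$. In particular, $\hat K$ stabilises every configuration.

*Step 2: the corrected objective.* Let $s_\alpha=\int(\theta-\hat\theta)^\alpha\,d\rho(\theta)$. Taylor's theorem gives $\mathbb E_\rho\mu=M(\hat\theta)s+O(r^q)$. By Proposition 1 and compactness, $M^\dagger$ is a bounded left inverse of $M$ on $\mathcal C$. Hence $|\hat s-s|\le C(r^q+\xi)$. Expanding $\nabla_KJ_\theta$ in the same way gives
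$$\sup_{\mathcal B}|\nabla\hat J-\nabla J_\rho|\le C(r^q+\xi)\le C(\epsilon^q+\xi).$$

*Step 3: the minimiser.* The optimality of $\hat K$ on $\mathcal B$ gives $\langle\nabla\hat J(\hat K),\hat K-K_\rho\rangle\le0$. Therefore
$$\lambda|\hat K-K_\rho|^2\le\langle\nabla J_\rho(\hat K),\hat K-K_\rho\rangle\le C(\epsilon^q+\xi)\,|\hat K-K_\rho|.$$
Lemma 1(b) now yields $\mathcal E_\rho(\hat K)\le C(\epsilon^{2q}+\xi^2)$. ∎

### A.4 Mirror-image families

Let $V$ be Haar distributed on the $n\times n$ orthogonal matrices, and put $\chi=\det V$. We use two random orthogonal matrices $G$.

- **Case D:** $n=q$, $G_0=I$ and $G=V$.
- **Case P:** $n=2q$, $G_0$ is block diagonal with blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, and $G=VG_0V^\top$.

In both cases, put $U=G_0^\top G$ and $Z=U+U^\top$. The next lemma rests on a classical fact of orthogonal invariant theory (Weyl, 1939), which we derive directly.

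**Lemma 2.** *Every polynomial $f$ of degree below $q$ satisfies $\mathbb E[\chi f(G)]=0$. Moreover, $\tau:=\mathbb E[\chi\operatorname{Tr}Z^q]\ne0$.*

*Proof.* A monomial in $V$ of degree below $n$ misses some row. Negating that row preserves Haar measure and the monomial, and flips $\chi$. This proves the first claim.

By the same argument, $\mathbb E[\chi V_{i_1j_1}\cdots V_{i_nj_n}]$ vanishes unless $i$ and $j$ are permutations. Permuting rows or columns shows that it is alternating in each of them. Since $\mathbb E[\chi\det V]=1$, it equals $\operatorname{sgn}(i)\operatorname{sgn}(j)/n!$.

Because $UU^\top=I$, the mixed terms of $Z^q$ reduce to lower degree. Thus $\tau=2\,\mathbb E[\chi\operatorname{Tr}U^q]$. In Case D, the formula above gives $\mathbb E[\chi\operatorname{Tr}V^n]=(-1)^{n-1}$. In Case P,
$$\operatorname{Tr}U^q=(-1)^q\sum_{i,j}\Big(\prod_{k=1}^nV_{i_kj_k}\Big)(G_0)_{j_1j_2}\cdots(G_0)_{j_{n-1}j_n}\,(G_0)_{i_2i_3}\cdots(G_0)_{i_ni_1}.$$
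By the definition of the Pfaffian and $\operatorname{Pf}G_0=1$, the signed sum over $j$ is $2^qq!$. The signed sum over $i$ is $-2^qq!$, since a cyclic shift of even length is odd. Hence $\mathbb E[\chi\operatorname{Tr}U^q]=(-1)^{q+1}(2^qq!)^2/n!\ne0$. ∎

In each construction below, the configuration is an analytic function of $(\epsilon,\epsilon G)$ near zero, and equals some $\theta_0$ at $\epsilon=0$. Let $\rho_\pm$ be its law conditional on $\chi=\pm1$. The diameter of each support is at most $C\epsilon$, so rescaling $\epsilon$ gives Assumption 1.

The coefficient of $\epsilon^j$ in $J_\theta(K)$ is a polynomial in $G$ of degree at most $j$. By Lemma 2,
$$J_{\rho_+}(K)-J_{\rho_-}(K)=2\,\mathbb E[\chi J_\theta(K)]=\epsilon^qD(K)+O(\epsilon^{q+1}) \tag{A.4}$$
for an analytic function $D$. The expansion and its $K$-gradient hold locally uniformly over gains that stabilise $\theta_0$.

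**Lemma 3.** *If $\nabla D(K^\star_{\theta_0})\ne0$, then for small $\epsilon$ every $K$ satisfies $\max_\pm\mathcal E_{\rho_\pm}(K)\ge c\,\epsilon^{2q}$.*

*Proof.* In Lemma 1, take $r_0$ small enough that $|\nabla D|\ge c$ on $\mathcal B$. Since $\nabla J_{\rho_-}(K_{\rho_-})=0$, expansion (A.4) gives $|\nabla J_{\rho_+}(K_{\rho_-})|\ge c\epsilon^q$. The Hessians are bounded on $\mathcal B$, so $|K_{\rho_+}-K_{\rho_-}|\ge c\epsilon^q$. Now apply Lemma 1(b). ∎

If also $p_{\rho_+}=p_{\rho_-}$, any learner has the same output law under both families. It then incurs this excess cost with probability at least $1/2$ under one of them.

### A.5 Proof of Theorem 1(ii)

Take $B=W=\Sigma_\eta=R_x=I$, $R_u=2I$ and
$$A=G_0+\epsilon G,\qquad K_b=\begin{cases}G_0&\text{shared setting, Case D},\\ G_0-\epsilon G&\text{specialised setting, Case P}.\end{cases}$$
Let $\mathcal C$ be a small closed ball around $\theta_0$ in $\mathcal S$.

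*Step 1: identical data in the shared setting.* The demonstrator's closed loop is $\epsilon V$. Its stationary covariance is $2I/(1-\epsilon^2)$, which does not depend on $V$. By (A.1), $p_\theta(y)$ depends on $V$ only through $Vx_0,\dots,Vx_{T-1}$.

Fix $y$. Since $T<n$, some hyperplane reflection $H$ fixes $x_0,\dots,x_{T-1}$. The map $V\mapsto VH$ preserves Haar measure and $p_\theta(y)$, and flips $\chi$. Hence $p_{\rho_+}(y)=p_{\rho_-}(y)$.

*Step 2: identical data in the specialised setting.* The closed loop is now $2\epsilon G$, with stationary covariance $2I/(1-4\epsilon^2)$. Put $v_t=u_t+G_0x_t$. Transition $t$ contributes the following to (A.1):
$$|v_t-\epsilon Gx_t|^2+|x_{t+1}-v_t-\epsilon Gx_t|^2=|v_t|^2+|x_{t+1}-v_t|^2+2\epsilon^2|x_t|^2-2\epsilon\,x_{t+1}^\top Gx_t.$$
The terms $v_t^\top Gx_t$ have cancelled. The density therefore depends on $G$ only through $\sum_tx_{t+1}^\top Gx_t$.

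Since $T+1<2q=n$, some hyperplane reflection $H$ fixes $x_0,\dots,x_T$. The map $V\mapsto HV$ sends $G$ to $HGH$, preserves this sum, and flips $\chi$. Again $p_{\rho_+}(y)=p_{\rho_-}(y)$.

*Step 3: different optimal gains.* By (2.2), $K^\star_{\theta_0}=G_0/2$, with $P=2I$. Consider $K=(1-a)G_0$ for $|a|<1$. Its closed loop $F=aG_0+\epsilon G$ is normal in both cases, and $F^\top F=(a^2+\epsilon^2)I+a\epsilon Z$. Therefore
$$J_\theta(K)=2\big(1+2(1-a)^2\big)\operatorname{Tr}\big\{[(1-a^2-\epsilon^2)I-a\epsilon Z]^{-1}\big\}+2n.$$
Expanding in powers of $\epsilon Z$ and applying Lemma 2 gives
$$D\big((1-a)G_0\big)=4\tau\,h(a)\Big(\frac a{1-a^2}\Big)^q,\qquad h(a)=\frac{1+2(1-a)^2}{1-a^2}. \tag{A.5}$$
At $a=1/2$ we have $h=2$ and $h'=0$, while the last factor has positive derivative. Thus $\nabla D(K^\star_{\theta_0})\ne0$. Lemma 3 gives the lower bound $c\,\epsilon^{2q}$.

*Step 4: the sampling term.* Consider the point masses with $K_b=G_0$ and $A=\alpha G_0$, for $\alpha=1$ and $\alpha=1+c/\sqrt N$. Their segment laws have Kullback–Leibler divergence at most $Cc^2/N$. For small $c$, Pinsker's inequality puts their $N$-sample laws within total variation $1/2$.

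By (2.2), the optimal gain is $\kappa G_0$, where $2\kappa=(1+2\alpha\kappa)(\alpha-\kappa)$. This gives $d\kappa/d\alpha=5/6$ at $\alpha=1$. The two optimal gains are therefore at distance of order $N^{-1/2}$. By Lemma 1(b), any learner has excess cost at least $c/N$ with probability at least $1/4$ under one of the two point masses.

Using whichever of the two lower bounds is larger completes the proof. ∎

### A.6 Proof of Theorem 2

Use Case D with $n=q=T+1$. Write $x=(d,o)\in\mathbb R^n\times\mathbb R^n$, $\Delta=\epsilon V$ and $a=\frac12\sqrt{1-2\epsilon^2}$. Set
$$A=\begin{pmatrix}2aI+\Delta&0\\2\Delta&0\end{pmatrix},\quad B=\begin{pmatrix}I\\I\end{pmatrix},\quad W=\begin{pmatrix}I&-3I\\-3I&10I\end{pmatrix},\quad K_b=\begin{pmatrix}aI+\Delta&0\end{pmatrix}.$$

*Step 1: the experts are optimal.* The closed loop
$$F=A-BK_b=\begin{pmatrix}aI&0\\\Delta-aI&0\end{pmatrix}$$
is stable. The matrix $P=\operatorname{diag}(2I,I)$ solves $P=I+K_b^\top K_b+F^\top PF$, because the terms in $\Delta+\Delta^\top$ cancel and $1+4a^2+2\epsilon^2=2$. Also $B^\top PF=K_b$. By (2.2), $K_b=K_\theta^\star$.

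*Step 2: the data are identical.* Put $e=d+o$. Under the expert,
$$d_{t+1}=ad_t+h_t,\qquad e_{t+1}=\Delta d_t+h_t'.$$
By the choice of $W$, the noises $h_t\sim\mathcal N(0,2I)$ and $h'_t\sim\mathcal N(0,9I)$ are independent.

In stationarity, the law of $d_0$ does not depend on $V$, and $d_{-1}\mid d_0\sim\mathcal N(ad_0,2I)$. Hence
$$e_0\mid d_0\sim\mathcal N\big(a\Delta d_0,\,(9+2\epsilon^2)I\big).$$
The initial density thus depends on $V$ only through $Vd_0$. The remaining factors of $p_\theta(y)$ depend on $V$ only through $Vd_0,\dots,Vd_{T-1}$. The reflection argument of Appendix A.5, Step 1, gives $p_{\rho_+}=p_{\rho_-}$.

*Step 3: the optimal common gains differ.* Take $K=(\kappa I\ \ 0)$ with $\kappa$ near $1/2$. Put $s=\kappa-a$ and $b=2a-\kappa$. Under $K$, the block $d$ evolves autonomously, with matrix $bI+\Delta$ and noise covariance $2I$.

We have $R_u+B^\top PB=4I$, and $J_\theta(K_b)$ does not depend on $V$. Identity (2.3) gives
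$$J_\theta(K)-J_\theta(K_b)=8\operatorname{Tr}\Big\{\big[(s^2+\epsilon^2)I-s\epsilon Z\big]\big[(1-b^2-\epsilon^2)I-b\epsilon Z\big]^{-1}\Big\}.$$
Expand in $\epsilon Z$ and apply Lemma 2. With the limiting values $s=\kappa-\frac12$ and $b=1-\kappa$,
$$D(K)=16\tau\Big[\frac{s^2b^q}{(1-b^2)^{q+1}}-\frac{s\,b^{q-1}}{(1-b^2)^q}\Big].$$
The nominal optimum is $\kappa=1/2$. There, the derivative of $D$ in $\kappa$ is $-16\tau(1/2)^{q-1}(4/3)^q\ne0$. Lemma 3 completes the proof. ∎

### A.7 Proof of Proposition 2

Take any of the three constructions and an integer $L\ge q$. By Carathéodory's theorem, each conditional law of $G$ can be replaced by a law on at most $\binom{L+n^2}{n^2}$ points of its support, with the same moments up to degree $L$. Call the resulting families $\rho^L_\pm$. Expansion (A.4) holds for them with the same $D$ and with a remainder uniform in $L$. Lemma 3 therefore still applies.

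The formula for $p_\theta(y)$ extends holomorphically to a complex disc $|\epsilon|\le\epsilon_0$. On this disc it is bounded by $Ce^{-c|y|^2}$, uniformly in $G$. Its coefficient of $\epsilon^j$ is a polynomial in $G$ of degree at most $j$. For $\epsilon\le\epsilon_0/2$, Cauchy's estimate gives
$$\int|p_{\rho^L_\pm}-p_{\rho_\pm}|\,dy\le C2^{-L}.$$
Choose $L=\lceil C\log(N+1)\rceil$ with $C$ large. Both $N$-sample laws are then within total variation $1/4$ of the common law $p_{\rho_+}^{\otimes N}$. The failure probability $1/2$ consequently drops by at most $1/4$. The $1/N$ term already uses point masses. ∎

### A.8 Proof of Proposition 3

Let $k=n_x+n_u$. It suffices to treat $T=2k+1$. Put $z_t=(x_t,u_t)$ and define
$$L_0z=\big(W^{-1/2}x,\ \Sigma_\eta^{-1/2}(u+K_bx)\big),\qquad L_1z=\big(W^{-1/2}(Ax+Bu),\ 0\big).$$
Then $L_0z_{t+1}-L_1z_t$ is standard white noise. Set $Q_0=L_0^\top L_0+L_1^\top L_1$ and $Q_1=L_0^\top L_1$.

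Up to normalisation, the inverse spectral density of $(z_t)$ is $Q_0-Q_1e^{-i\omega}-Q_1^\top e^{i\omega}$. It determines the law of this Gaussian process, and hence determines $\theta$. So the continuous map $\theta\mapsto(Q_0,Q_1)$ is injective.

Evaluate the continuous density $p_\rho$ at $z_0=0$ and $x_T=0$. By (A.1),
$$p_\rho(y)=\int\exp\big(-\tfrac12\langle Q_0,S_0\rangle+\langle Q_1,S_1\rangle\big)\,\gamma(\theta)\,d\rho(\theta), \tag{A.6}$$
where $S_0=\sum_{t=1}^{2k}z_tz_t^\top$ and $S_1=\sum_{t=1}^{2k-1}z_{t+1}z_t^\top$.

Let $X$ and $Y$ be the $k\times k$ matrices whose columns are the odd-indexed and even-indexed $z_t$, for $1\le t\le 2k$. Let $\Pi$ be the nilpotent lower shift. Then
$$S_0=XX^\top+YY^\top,\qquad S_1=YX^\top+X\Pi Y^\top.$$
At $(X,Y)=(I,0)$, the differential of this map is $(\dot X+\dot X^\top,\ \dot Y+\Pi\dot Y^\top)$. The first component is onto the symmetric matrices. The second is invertible, since $\dot Y=-\Pi\dot Y^\top$ implies $\dot Y=\Pi\dot Y\Pi^\top$ and hence $\dot Y=0$. The attainable pairs $(S_0,S_1)$ therefore contain an open set.

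On this open set, (A.6) gives the Laplace transform of the image of $\gamma\,d\rho$ under $\theta\mapsto(Q_0,Q_1)$. That measure has compact support, so its transform is entire, and its values on an open set determine the measure. Injectivity and $\gamma>0$ then determine $\rho$. ∎
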